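# How Reliable Can a Nash Equilibrium Approximator Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network that predicts Nash equilibrium (NE) is a continuous function of the game. We determine what continuity costs in bimatrix games with utilities in $[0,1]$: as the number $k$ of actions grows, the best worst-case Nash approximation loss of a continuous approximator tends to exactly $1/4$. First, we prove that every continuous approximator has loss at least $1/4-O(1/\log k)$ on some symmetric game, whatever its size, architecture or training data. Next, we construct a softmax network of depth $\tilde O(\epsilon^{-2}\log k)$ with loss at most $1/4+\epsilon$ on every game. Finally, we answer the realizability question of Duan et al. (2021) for continuous hypothesis classes. Exact realizability fails under every distribution of full support. However, one finite Lipschitz class achieves risk $\epsilon$ under every distribution, and all its members have worst-case loss at most $1/4+\epsilon$.

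## 1 Introduction

Every finite game has a Nash equilibrium (Nash, 1951), but finding one is PPAD-complete already for two players (Chen et al., 2009). When many games must be solved, an attractive alternative is to train an *NE approximator*, a network that reads the utilities and returns a strategy profile (Feng et al., 2021; Marris et al., 2022).

Duan et al. (2021) gave this approach a statistical foundation. They proved that Lipschitz classes of approximators are agnostic PAC learnable, so that a learner can compete with the best member of the class. Two questions remain. The first is how good that best member is. Duan et al. observed that equilibria can jump when utilities change slightly, and left open whether a class of limited complexity can have zero risk. The second is what an approximator can promise outside its training distribution. Classical solvers have a guarantee on every game, which is why Duan et al. pair their network with one.

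Jumps of exact equilibria do not answer these questions. A best response also jumps, yet a softmax approximates its payoff arbitrarily well. The issue is whether an approximator can move between equilibria without passing through profiles of large loss.

In this paper, we find the size of the unavoidable loss for large bimatrix games.

- **No continuous approximator beats $1/4$ asymptotically.** On $k\times k$ games, each one has worst-case loss at least $1/4-O(1/\log k)$. The result uses no complexity assumption, no bound on the Lipschitz constant and no symmetry of the architecture.
- **A small network attains $1/4+\epsilon$.** It solves the zero-sum game in which each player maximizes her lead over the other. It then takes smoothed best-response steps while gradually removing this spite from the utilities.
- **The optimal guarantee is compatible with small risk.** Under any distribution, one can learn a Lipschitz approximator with arbitrarily small risk and worst-case loss arbitrarily close to $1/4$. This last statement is information-theoretic.

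Section 2 reviews earlier work. Sections 3 and 4 fix notation and the learning model. Section 5 states the results, Section 6 applies them to networks and warm starts, and Section 7 concludes.

## 2 Related Work

**Classic solvers with worst-case guarantees.** Daskalakis et al. (2009) obtained loss $1/2$ with two best responses. Replacing these by softmaxes gives a continuous approximator with loss $1/2+\epsilon$. Bosse et al. (2007) reached about $0.364$, Tsaknakis and Spirakis (2007) reached $0.3393+\epsilon$, and Deligkas et al. (2022) reached $1/3+\epsilon$. Li and Li (2026) recently went below $1/3$, as did Soleymani et al. (2026) for symmetric games. A solver is free to branch or to choose among candidates, so its output need not be continuous in the game. Our subject is what can be done without that freedom. Our construction borrows its zero-sum starting point from Bosse et al., and the idea of descending on the larger of the two players' losses from Tsaknakis and Spirakis.

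**Data-driven approaches and learnability.** We use the model and loss of Duan et al. (2021). Duan et al. (2023) studied permutation-equivariant approximators through orbit averaging, and showed that equivariance forces the mixed equilibrium in a coordination game. Our lower bound also uses coordination games and orbit averages, but it applies to approximators with no equivariance.

**Topological obstructions.** It is classical that exact equilibria admit no continuous selection, although their graph is homeomorphic to the space of games (Kohlberg and Mertens, 1986). Milionis et al. (2023) proved impossibility results for dynamics whose long-run behavior is required to match the set of exact or approximate equilibria. Biggar et al. (2026) and Wang (2026) studied the complexity of dynamics with weaker convergence requirements. These works concern continuity in the strategy profile for a fixed game, whereas we require continuity in the game. Our topological lemma uses the standard characteristic-class method for Borsuk–Ulam theorems (Dold, 1988; Fadell and Husseini, 1988; Matoušek, 2003). We know of no earlier determination of the optimal loss of continuous approximators for bimatrix games.

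## 3 Game Theory Preliminaries

**Bimatrix games.** Two players have action sets $A_1=A_2=[k]$, where $k\ge2$. A game is a pair $u=(u_1,u_2)$ of matrices in $[0,1]^{k\times k}$, and $\mathcal U$ is the set of all such games. A game is *symmetric* if $u_2(i,j)=u_1(j,i)$. We write $\Delta S$ for the set of distributions on $S$. Every matrix $M$ is extended bilinearly by $M(x,y)=x^\top My$, and actions are identified with point masses.

**Approximate Nash equilibrium.** The Nash approximation loss of a profile $\sigma=(x,y)$ is

$$
\mathrm{NashApr}(\sigma,u)=\max\Big\{\max_i u_1(i,y)-u_1(x,y),\ \max_j u_2(x,j)-u_2(x,y)\Big\}.
$$

The profile is an $\epsilon$-NE if its loss is at most $\epsilon$, and an NE if its loss is zero. We use these terms for real-valued utilities too. For $u,v\in\mathcal U$, Duan et al. (2021, Lemmas 5.1 and 5.2) give

$$
|\mathrm{NashApr}(\sigma,u)-\mathrm{NashApr}(\sigma',v)|\le 2\|\sigma-\sigma'\|_1+2\|u-v\|_{\max}. \tag{1}
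$$

## 4 Learning Framework

An NE approximator is a map $h:\mathcal U\to\Delta A_1\times\Delta A_2$. Its *risk* under a distribution $\mathcal D$ on $\mathcal U$ is

$$
L_{\mathcal D}(h)=\mathbb E_{u\sim\mathcal D}\,[\mathrm{NashApr}(h(u),u)].
$$

Given an i.i.d. sample $S$ from $\mathcal D$, empirical risk minimization (ERM) over a class $\mathcal H$ returns a member with the least average loss on $S$. The class is *realizable* under $\mathcal D$ if some member has zero risk.

A guarantee that survives every change of distribution is a bound on the following quantity.

**Definition 4.1 (Worst-case loss).** Let

$$
W(h)=\sup_{\mathcal D}L_{\mathcal D}(h)=\sup_{u\in\mathcal U}\mathrm{NashApr}(h(u),u),
\qquad
W_k^*=\inf_{h\text{ continuous}}W(h).
$$

Without the continuity requirement the infimum would be zero, since every game has an NE.

## 5 Theoretical Results

Our main result is the following.

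**Theorem 5.1 (Optimal worst-case loss).** *For all integers $r\ge1$ and $k\ge r4^r$,*

$$
\frac14-\frac1{2r}\ \le\ W_k^*\ \le\ \frac14 .
$$

*In particular, $W_k^*=1/4-O(1/\log k)$ and $\lim_{k\to\infty}W_k^*=1/4$.*

The two inequalities follow from Theorems 5.5 and 5.8. For the rate, take $r=\lfloor(\log_2k)/3\rfloor$. Proofs not given in this section appear in Appendix A.

### 5.1 Lower Bound

The hard instances are guessing games. Let $G=\{0,1\}^r$, a group under addition modulo $2$, with unit vectors $e_1,\dots,e_r$. For $\rho\in[0,1]^r$, let $\mathsf E_\rho$ be the random map on $G$ that resets each bit $i$ to $0$ independently with probability $\rho_i$. It acts linearly on $\Delta G$.

For $t\in[0,2]^r$, put $\tau_i(t)=\min\{t_i,1\}$ and $\rho_i(t)=\max\{t_i-1,0\}$. Define a symmetric game $v^t$ with action set $G$ by

$$
v_1^t(a,b)=\Pr[\mathsf E_{\tau(t)}(b)=a],\qquad v_2^t(a,b)=v_1^t(b,a).
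$$

Each player tries to guess the other's string after the resets.

| | $b=0$ | $b=1$ |
|---|---|---|
| $a=0$ | $(1,1)$ | $(\tau,0)$ |
| $a=1$ | $(0,\tau)$ | $(1-\tau,1-\tau)$ |

*Table 1: The game $v^t$ for $r=1$. It is a coordination game at $\tau=0$, and action $0$ is strictly dominant at $\tau=1$.*

We present $v^t$ to the approximator in a redundant form. A *dictionary* is a map $\pi:[k]\to\Delta G$ whose image contains every point mass. We extend it linearly to $\Delta[k]$. It defines a symmetric $k\times k$ game

$$
u^{\pi,t}(c,c')=v^t(\pi(c),\pi(c')).
$$

The *decoding* of a profile $(\xi,\zeta)$ of this game is the profile $(\mathsf E_{\rho(t)}\pi\xi,\ \mathsf E_{\rho(t)}\pi\zeta)$ of $v^t$.

**Lemma 5.2.** *If $(x,y)$ is the decoding of $(\xi,\zeta)$, then*

$$
\mathrm{NashApr}((\xi,\zeta),u^{\pi,t})\ \ge\ (1-x(0))\,y(0)-(1-y(0))\max_{a\ne0}x(a).
$$

*The same inequality holds with $x$ and $y$ exchanged on the right.*

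One bit already gives a constant lower bound.

**Lemma 5.3.** *For every $k\ge2$, every continuous approximator has loss at least $1/8$ on some game.*

To approach $1/4$, we must force half of the decoded mass onto $0$ and spread the other half thinly. The dictionaries let us do this. When $t_i=0$, flipping bit $i$ throughout the dictionary leaves the presented game unchanged. The approximator therefore returns the same profile, whose decoding now has bit $i$ flipped. Its average over all flipped dictionaries is thus unbiased in that bit, even if the approximator has no symmetry.

The next lemma passes from such averages to a single dictionary. Put $N=r(2^r-1)$. Let $Z$ be the set of probability distributions $z$ on $\{0,\dots,N\}\times G$ in which each row $z(j,\cdot)$ has at most one nonzero entry. This is the join of $N+1$ copies of $G$. The group acts freely on it by $(gz)(j,b)=z(j,b+g)$.

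**Lemma 5.4.** *Let $\varphi:Z\times[0,2]^r\to\mathbb R^r$ be continuous, and let $\bar\varphi(z,t)=2^{-r}\sum_{g\in G}\varphi(gz,t)$. Suppose that, for every $i$, we have $\bar\varphi_i\le0$ when $t_i=0$ and $\bar\varphi_i\ge0$ when $t_i=2$. Then $\varphi$ has a zero.*

Indexing dictionaries by $Z$ yields the lower bound.

**Theorem 5.5 (Lower bound).** *If $k\ge r4^r$, every continuous approximator has loss at least $\frac14-\frac1{2r}$ on some symmetric $k\times k$ game.*

### 5.2 An Optimal Approximator

For $s\in[0,1]$, define the *spiteful game*

$$
u^s=(u_1-su_2,\ u_2-su_1).
$$

It is zero-sum at $s=1$ and equals $u$ at $s=0$. We cannot track its equilibria continuously as $s$ decreases, so we maintain a weaker invariant.

Fix $\epsilon\in(0,1/3]$ and set

$$
\eta=\frac{\epsilon}{\ln(1/\epsilon)},\qquad
\beta=\frac{\ln(2k)}\eta,\qquad
\gamma=\frac\eta\beta,\qquad
T=\Big\lceil\frac{\ln(1/\epsilon)}\gamma\Big\rceil .
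$$

Note that $\beta\ge1$ and $\gamma\le\eta\le\epsilon$. Let $P=1-u_1$ and $Q=1-u_2$ be the entrywise costs. At a state $(x,y,s)$, give each row $i$ and each column $j$ the *score*

$$
\begin{aligned}
f_{1,i}&=P(x,y)-P(i,y)+s\,Q(i,y),\\
f_{2,j}&=Q(x,y)-Q(x,j)+s\,P(x,j).
\end{aligned}
$$

A score is the gain from a deviation plus $s$ times the opponent's cost after it. Our potential is the soft maximum

$$
\Phi(x,y,s)=\frac1\beta\ln\Big(\sum_i e^{\beta f_{1,i}}+\sum_j e^{\beta f_{2,j}}\Big).
$$

Since costs are nonnegative,

$$
0\le\mathrm{NashApr}((x,y),u)\le\max f\le\Phi\le\max f+\eta. \tag{2}
$$

One *layer* $\Lambda$ acts as follows. Form the distribution on all $2k$ actions with probabilities proportional to $e^{\beta f}$. Let $\theta_1,\theta_2>0$ be its total masses on rows and columns, and let $\hat x,\hat y$ be the two conditional distributions. Put

$$
\lambda_1=\frac{\theta_1}{s\theta_1+\theta_2},\qquad
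\lambda_2=\frac{\theta_2}{s\theta_2+\theta_1}, \tag{3}
$$

$$
\Lambda(x,y,s)=\big(x+\gamma s\lambda_1(\hat x-x),\ \ y+\gamma s\lambda_2(\hat y-y),\ \ (1-\gamma)s\big).
$$

The result is a valid state because $s\lambda_1,s\lambda_2\le1$. The layer is smooth in $(u,x,y,s)$, and it is the identity at $s=0$.

> **Algorithm 1: NE approximator by annealed spite**
>
> **Input:** a game $u$.
>
> 1. Let both players run Hedge against each other in the zero-sum game $u^1$ (Freund and Schapire, 1999). Start from uniform strategies and use $T_0=\lceil8\epsilon^{-2}\ln k\rceil$ rounds with learning rate $\sqrt{2\ln k/T_0}$.
> 2. Let $(x_0,y_0)$ be their average mixed strategies.
> 3. Compute $(x_T,y_T,s_T)=\Lambda^T(x_0,y_0,1)$.
>
> **Output:** $h_\epsilon(u)=(x_T,y_T)$.

The rates in (3) are chosen so that the harm each player's move does to the other player's scores is offset by the decrease in $s$.

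**Lemma 5.6.** *If $(x',y',s')=\Lambda(x,y,s)$, then*

$$
\frac{\Phi(x',y',s')}{(1+s')^2}\le\frac{\Phi(x,y,s)}{(1+s)^2}+18\gamma\eta .
$$

As $s$ falls from $1$ to nearly $0$, the potential therefore shrinks by a factor of about $4$. We will also need to start from other values of $s$.

**Lemma 5.7.** *Let $s\in[0,1]$, and let $(x,y)$ be an $\epsilon$-NE of $u^s$. Then the profile in $\Lambda^T(x,y,s)$ has loss at most $1/4+70\epsilon$ in $u$.*

**Theorem 5.8 (Upper bound).** *The approximator $h_\epsilon$ is Lipschitz and satisfies $W(h_\epsilon)\le1/4+70\epsilon$. It consists of $O(\epsilon^{-2}\log^3(1/\epsilon)\log k)$ layers, each using a constant number of matrix–vector products and softmax operations.*

The construction is equivariant under relabeling of actions. Hence equivariant architectures attain the same limiting worst-case loss as unrestricted continuous ones.

### 5.3 Realizability and PAC Learnability

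We now return to the question of Duan et al. (2021).

**Corollary 5.9.** *If $\mathcal D$ has full support on $\mathcal U$, then no class of continuous approximators is realizable under $\mathcal D$.*

*Proof.* For continuous $h$, the set of games with loss above $1/16$ is open in $\mathcal U$. It is nonempty by Lemma 5.3, so it has positive probability. ∎

The bad games can nevertheless be made rare without making them worse. The key is that the output of Algorithm 1 can be deformed into an exact equilibrium.

**Lemma 5.10.** *For every game $u$, there is a continuous path from $h_\epsilon(u)$ to an NE of $u$ along which the loss is at most $1/4+70\epsilon$.*

**Theorem 5.11 (Small risk with the optimal guarantee).** *For every $k\ge2$ and $\epsilon\in(0,1)$, there is a class $\mathcal H$ of at most $M=\lceil4k^2/\epsilon\rceil$ Lipschitz approximators with the following properties.*

1. *Every $h\in\mathcal H$ satisfies $W(h)\le1/4+\epsilon$.*
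2. *For every distribution $\mathcal D$, we have $\min_{h\in\mathcal H}L_{\mathcal D}(h)\le\epsilon$.*
3. *For every $\mathcal D$ and $\delta\in(0,1)$, ERM on at least $2\epsilon^{-2}\ln(2M/\delta)$ samples returns an approximator of risk at most $2\epsilon$, with probability at least $1-\delta$.*

**Remark 5.12.** This class has limited complexity in the covering-number sense of Duan et al. (2021). Its members store equilibria of many games, and we do not claim that they can be evaluated efficiently. Computing an $\epsilon$-NE for small constant $\epsilon$ needs quasi-polynomial time under the exponential time hypothesis for PPAD (Rubinstein, 2016).

## 6 Application

### 6.1 Fully Connected Networks

The infimum of $W(h)$ over fully connected ReLU networks with one softmax output per player equals $W_k^*$. It is at least $W_k^*$ because these networks are continuous. Conversely, mix any continuous $h$ with a small multiple of the uniform profile. Its log-probabilities are then continuous on $\mathcal U$, so ReLU networks approximate them uniformly (Leshno et al., 1993). By (1), the worst-case loss changes arbitrarily little.

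Theorem 5.1 therefore describes what this architecture can guarantee as its width and depth grow.

### 6.2 Warm-Starting Classical Solvers

Suppose a continuous approximator initializes a solver, which then runs for a number of steps depending only on $k$. If each step is continuous in the game and the solver's state, the whole pipeline is continuous. Theorem 5.5 applies to it, however many steps are used. This covers Hedge, smoothed fictitious play, projected gradient ascent on utilities and Euler steps of replicator dynamics.

For large $k$, a guarantee of a constant below $1/4$ therefore needs some other operation, such as a branch, a choice among candidates or a game-dependent stopping rule. This supports the proposal of Duan et al. (2021) to combine a learned predictor with a classical solver.

## 7 Conclusion

We showed that the optimal worst-case loss of continuous NE approximators on large bimatrix games is $1/4$. A network of logarithmic depth comes within any fixed $\epsilon$ of this value. The same guarantee can be combined with arbitrarily small risk, although zero risk is impossible under distributions of full support. Two questions remain open here: the exact rate at which $W_k^*$ approaches $1/4$, and the corresponding constant for each fixed number of players above two.

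## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 5.2

The definition of $v^t$ gives three properties.

- **(P1)** If $t_i=0$, then $v^t(a+e_i,b+e_i)=v^t(a,b)$.
- **(P2)** If $t_i\ge1$, then $v_1^t(a,b)$ does not depend on $b_i$, and it vanishes when $a_i=1$.
- **(P3)** We have $v_1^t(0,0)=1$, and $\sum_a v_1^t(a,b)=1$ for every $b$.

The linear map $\pi:\Delta[k]\to\Delta G$ is onto. Hence the loss of $(\xi,\zeta)$ in $u^{\pi,t}$ equals the loss of $(\pi\xi,\pi\zeta)$ in $v^t$.

The map $\mathsf E_{\rho(t)}$ changes only bits with $t_i>1$. By (P2), applying it to the opponent's strategy changes none of a player's payoffs. Applying it to her own strategy replaces only actions whose payoff is identically zero, so it cannot lower her payoff. Therefore

$$
\mathrm{NashApr}((\xi,\zeta),u^{\pi,t})\ge\mathrm{NashApr}((x,y),v^t).
$$

At $(x,y)$, the first player's gain from switching to $0$ is

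$$
\sum_b y(b)\sum_{a\ne0}x(a)\big[v_1^t(0,b)-v_1^t(a,b)\big].
$$

By (P3), the inner sum equals $1-x(0)$ for $b=0$, and it is at least $-\max_{a\ne0}x(a)$ for every other $b$. This proves the first inequality. The second follows because the game is symmetric. ∎

### A.2 Proof of Lemma 5.3

Take $r=1$, and let $\pi$ map $[k]$ onto the two point masses. Let $(x_t,y_t)$ be the decoding of $h(u^{\pi,t})$. It is continuous in $t\in[0,2]$.

By (P1), exchanging the two values of $\pi$ leaves $u^{\pi,0}$ unchanged, and it exchanges the decoded probabilities of $0$ and $1$ at $t=0$. We may therefore assume $x_0(1)+y_0(1)\ge1$. At $t=2$, decoding resets the bit, so $x_2(1)+y_2(1)=0$.

Choose $t$ with $x_t(1)+y_t(1)=1/2$. The two lower bounds in Lemma 5.2 sum to

$$
x_t(1)+y_t(1)-4x_t(1)y_t(1)\ge\tfrac12-\tfrac14=\tfrac14 .
$$

One of them is at least $1/8$. ∎

### A.3 Proof of Lemma 5.4

We may assume the boundary inequalities are strict. Otherwise, apply the strict case to $\varphi_i+\kappa(t_i-1)$ and let $\kappa\downarrow0$, using compactness.

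Write $I=[0,2]^r$, $B=Z/G$ and $X=B\times I$. All cohomology has coefficients in $\mathbb F_2$. We use basic properties of Stiefel–Whitney classes (Milnor and Stasheff, 1974).

**Step 1: Fourier coefficients form a section.** For $i\in[r]$ and $c\in G\setminus\{0\}$, set

$$
F_{i,c}(z,t)=\sum_{g\in G}(-1)^{\langle c,g\rangle}\varphi_i(gz,t).
$$

Then $F_{i,c}(gz,t)=(-1)^{\langle c,g\rangle}F_{i,c}(z,t)$. Each character $g\mapsto(-1)^{\langle c,g\rangle}$ defines a real line bundle over $B$. Let $V$ be the sum of $r$ copies of each of these bundles with $c\neq0$, so that $V$ has rank $N$. The map $F$ is a section of the pullback of $V$ to $X$. The invariant map $\bar\varphi$ descends to $X$.

By Fourier inversion, a common zero of $F$ and $\bar\varphi$ gives a zero of $\varphi$. We show that a common zero exists.

**Step 2: the class $w_N(V)$ is nonzero.** The classifying space $BG$ has cohomology ring $\mathbb F_2[\omega_1,\dots,\omega_r]$, with generators of degree one. By the Whitney product formula, $w_N(V)$ is the pullback of the nonzero polynomial

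$$
\prod_{c\ne0}(c_1\omega_1+\dots+c_r\omega_r)^r
$$

under the classifying map $B\to BG$. This map has homotopy fiber $Z$. A join of $N+1$ nonempty finite sets is $(N-1)$-connected (Matoušek, 2003, Chapter 4). The classifying map is therefore $N$-connected, and so it is injective on $H^N$. Thus $w_N(V)\ne0$.

**Step 3: a cup product.** Suppose that the open sets $O_1=\{F\ne0\}$ and $O_2=\{\bar\varphi\ne0\}$ cover $X$.

The bundle has a nowhere-zero section over $O_1$. Hence $w_N(V)\times1$ vanishes there and lifts to a class $\alpha_1\in H^N(X,O_1)$. Let $\alpha_2\in H^r(X,O_2)$ be the pullback under $\bar\varphi$ of the generator of $H^r(\mathbb R^r,\mathbb R^r\setminus\{0\})$.

By the strict boundary inequalities, the straight-line homotopy from $\bar\varphi$ to $t-(1,\dots,1)$ never vanishes on $B\times\partial I$. So $B\times\partial I\subseteq O_2$, and $\alpha_2$ restricts to $1\times\mu$ in $H^r(X,B\times\partial I)$, where $\mu$ generates $H^r(I,\partial I)$.

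The product $\alpha_1\smile\alpha_2$ lies in $H^{N+r}(X,O_1\cup O_2)=0$. By naturality, its image $w_N(V)\times\mu$ in $H^{N+r}(X,B\times\partial I)$ is zero. The Künneth formula then gives $w_N(V)=0$, contradicting Step 2. ∎

### A.4 Proof of Theorem 5.5

**Step 1: dictionaries.** Since $(N+1)2^r\le r4^r\le k$, we can label $(N+1)2^r$ of the actions by pairs $(j,a)\in\{0,\dots,N\}\times G$. For $z\in Z$, define

$$
\pi_z(j,a)(b)=\frac{z(j,a+b)}{\|z\|_\infty}+2^{-r}\Big(1-\frac{\sum_{g}z(j,g)}{\|z\|_\infty}\Big).
$$

Send every remaining action to the uniform distribution.

Each row of $z$ has at most one nonzero entry, so these are distributions. If row $j$ contains a largest entry of $z$, then $\pi_z(j,a)$ runs through all point masses as $a$ varies. Thus $\pi_z$ is a dictionary, and it depends continuously on $z$. Moreover $\pi_{gz}=g\pi_z$, where $G$ acts on $\Delta G$ by translation.

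**Step 2: a symmetry of the decoding.** Let $h$ be continuous. Let $(x(z,t),y(z,t))$ be the decoding of $h(u^{\pi_z,t})$, and put $\nu_{z,t}=(x(z,t)+y(z,t))/2$.

Suppose $t_i=0$. By (P1), the dictionaries $\pi_z$ and $\pi_{e_iz}$ define the same game, so $h$ returns the same profile for both. Also $\rho_i(t)=0$, so $\mathsf E_{\rho(t)}$ commutes with translation by $e_i$. Consequently

$$
\nu_{e_iz,t}=e_i\nu_{z,t}\qquad\text{whenever }t_i=0. \tag{4}
$$

**Step 3: forcing the decoded masses.** Let $K_i$ be the set of strings whose first $i$ bits are zero, and let $J_i=K_{i-1}\setminus K_i$. Thus $K_0=G$ and $K_r=\{0\}$. Translation by $e_i$ exchanges $K_i$ and $J_i$. Define the continuous functions

$$
\varphi_i(z,t)=\nu_{z,t}(K_i)-(2r-i)\,\nu_{z,t}(J_i),\qquad i\in[r].
$$

If $t_i=0$, then (4) gives

$$
\varphi_i(z,t)+\varphi_i(e_iz,t)=(1-2r+i)\,\nu_{z,t}(K_{i-1})\le0
$$

for every $z$, so $\bar\varphi_i\le0$. If $t_i=2$, decoding resets bit $i$. Then $\nu_{z,t}(J_i)=0$ for every $z$, so $\bar\varphi_i\ge0$.

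Lemma 5.4 provides a zero $(z,t)$ of $\varphi$. Write $x,y,\nu$ for the values there. We have $\nu(K_{i-1})=(2r-i+1)\nu(J_i)$ for each $i$. Starting from $\nu(K_0)=1$, induction gives

$$
\nu(J_i)=\frac1{2r}\quad(i\in[r]),\qquad \nu(0)=\frac12 .
$$

**Step 4: the loss.** Every nonzero string lies in some $J_i$, so $x(a),y(a)\le1/r$ for all $a\ne0$. Also $x(0)+y(0)=1$. Exchanging the roles of the players if necessary, assume $y(0)\ge1/2$. By Lemma 5.2, the loss of $h$ on the symmetric game $u^{\pi_z,t}$ is at least

$$
y(0)^2-\frac{1-y(0)}r\ \ge\ \frac14-\frac1{2r}.
$$

∎

### A.5 Proof of Lemma 5.6

Put $d=\gamma s=s-s'$. Each of $d$, $d\lambda_1$ and $d\lambda_2$ lies in $[0,\gamma]$. Let $f'$ denote the scores at the new state, and let $\mathbb E$ denote expectation under the softmax distribution at the old state.

**Step 1: reduction to first order.** By bilinearity,

$$
f'_{1,i}-f_{1,i}=d\,\dot f_{1,i}+d^2\lambda_1\lambda_2P(\hat x-x,\hat y-y)-d^2\lambda_2Q(i,\hat y-y),
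$$

where

$$
\dot f_{1,i}=\lambda_1P(\hat x-x,y)+\lambda_2\big[P(x,\hat y-y)-P(i,\hat y-y)+sQ(i,\hat y-y)\big]-Q(i,y).
$$

The two second-order terms total at most $3\gamma^2$ in absolute value. The three terms in the definition of $f_{1,i}$ change by at most $2\gamma$, $\gamma$ and $2\gamma$, so $|f'_{1,i}-f_{1,i}|\le5\gamma$. The same statements hold for columns, with the players exchanged.

Hoeffding's lemma now gives

$$
\Phi(x',y',s')-\Phi(x,y,s)=\frac1\beta\ln\mathbb E\,e^{\beta(f'-f)}
\le d\,\mathbb E\dot f+3\gamma^2+\frac{\beta(10\gamma)^2}8
\le d\,\mathbb E\dot f+16\gamma\eta. \tag{5}
$$

The last inequality uses $\beta\ge1$ and $\beta\gamma=\eta$.

**Step 2: cancellation.** Let

$$
\begin{aligned}
F_1&=\textstyle\sum_i\hat x_if_{1,i}=P(x,y)-P(\hat x,y)+sQ(\hat x,y),\\
F_2&=\textstyle\sum_j\hat y_jf_{2,j}=Q(x,y)-Q(x,\hat y)+sP(x,\hat y).
\end{aligned}
$$

Averaging the first-order terms and substituting these expressions yields

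$$
\begin{aligned}
\textstyle\sum_i\hat x_i\dot f_{1,i}
&=-(\lambda_1+\lambda_2)F_1+(s\lambda_1-1)Q(\hat x,y)+\lambda_2P(x,\hat y)+\lambda_2\,(sQ-P)(\hat x,\hat y),\\
\textstyle\sum_j\hat y_j\dot f_{2,j}
&=-(\lambda_1+\lambda_2)F_2+(s\lambda_2-1)P(x,\hat y)+\lambda_1Q(\hat x,y)+\lambda_1\,(sP-Q)(\hat x,\hat y).
\end{aligned}
$$

Multiply the first line by $\theta_1$ and the second by $\theta_2$, and add. By (3), the coefficient of $Q(\hat x,y)$ is $\lambda_1(s\theta_1+\theta_2)-\theta_1=0$. The coefficient of $P(x,\hat y)$ vanishes in the same way. The coefficient of $P(\hat x,\hat y)$ is

$$
s\theta_2\lambda_1-\theta_1\lambda_2
=\lambda_1\lambda_2\big[s(s\theta_2+\theta_1)-(s\theta_1+\theta_2)\big]
=-(1-s^2)\theta_2\lambda_1\lambda_2\le0 .
$$

Similarly, the coefficient of $Q(\hat x,\hat y)$ is $-(1-s^2)\theta_1\lambda_1\lambda_2\le0$. Costs are nonnegative and $\mathbb Ef=\theta_1F_1+\theta_2F_2$, so

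$$
\mathbb E\dot f\le-(\lambda_1+\lambda_2)\,\mathbb Ef. \tag{6}
$$

**Step 3: the rate of decrease.** By the Cauchy–Schwarz inequality and $\theta_1+\theta_2=1$,

$$
\lambda_1+\lambda_2
\ge\frac{1}{\theta_1(s\theta_1+\theta_2)+\theta_2(s\theta_2+\theta_1)}
=\frac1{s+2(1-s)\theta_1\theta_2}
\ge\frac2{1+s}. \tag{7}
$$

Write $\Phi=\Phi(x,y,s)$. The difference $\Phi-\mathbb Ef$ is the entropy of the softmax distribution divided by $\beta$, so $\mathbb Ef\ge\Phi-\eta$. Combining (5), (6) and (7) with $\Phi\ge0$ and $d(\lambda_1+\lambda_2)\le2\gamma$, we obtain

$$
\Phi(x',y',s')\le\Big(1-\frac{2d}{1+s}\Big)\Phi+18\gamma\eta
\le\Big(\frac{1+s'}{1+s}\Big)^2\Phi+18\gamma\eta .
$$

Dividing by $(1+s')^2\ge1$ completes the proof. ∎

### A.6 Proof of Lemma 5.7

Since $(x,y)$ is an $\epsilon$-NE of $u^s$, every row satisfies

$$
f_{1,i}=u_1(i,y)-su_2(i,y)-u_1(x,y)+s\le\epsilon-su_2(x,y)+s\le s+\epsilon .
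$$

The same bound holds for columns. By (2) and $s\le(1+s)^2/4$, we get $\Phi(x,y,s)/(1+s)^2\le1/4+2\epsilon$.

Apply Lemma 5.6 $T$ times. Since $T\gamma\le2\ln(1/\epsilon)$, the errors total at most $36\epsilon$. The final value of $s$ is at most $(1-\gamma)^T\le\epsilon$. By (2) and $\epsilon\le1/3$, the final loss is at most

$$
(1+\epsilon)^2\big(\tfrac14+38\epsilon\big)\le\tfrac14+70\epsilon .
$$

∎

### A.7 Proof of Theorem 5.8

The matrix $D=u_1-u_2$ has entries in $[-1,1]$. For rewards in this range, Hedge with the stated learning rate has regret at most $\sqrt{2T_0\ln k}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, after rescaling). Adding the two players' regret bounds and dividing by $T_0$ gives

$$
\max_iD(i,y_0)-\min_jD(x_0,j)\le2\sqrt{2\ln k/T_0}\le\epsilon. \tag{8}
$$

Thus $(x_0,y_0)$ is an $\epsilon$-NE of $u^1$, and Lemma 5.7 gives the loss bound.

The algorithm is a fixed composition of arithmetic operations and exponentials, and all its denominators are positive. It is therefore smooth in $u$, and hence Lipschitz on the compact convex set $\mathcal U$. The number of layers is $T_0+T=O(\epsilon^{-2}\log^3(1/\epsilon)\log k)$. ∎

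### A.8 Proof of Lemma 5.10

We use the theorem of Browder (1960). It states that if $\Sigma$ is a nonempty compact convex subset of a Euclidean space and $\Psi:\Sigma\times[0,1]\to\Sigma$ is continuous, then $\{(\sigma,s):\Psi(\sigma,s)=\sigma\}$ has a connected component meeting both $s=0$ and $s=1$.

Apply it to Nash's (1951) map for the game $u^s$. This map is jointly continuous in $(\sigma,s)$, and its fixed points are exactly the equilibria. Hence the set

$$
\{(\sigma,s):\sigma\text{ is an NE of }u^s\}
$$

has a component meeting both ends. The set is semialgebraic, so its components are path-connected (Bochnak et al., 1998, Sections 2.4 and 2.5). It therefore contains a path from some $(\sigma^1,1)$ to some $(\sigma^0,0)$.

Precede this path by the segment from $(x_0,y_0,1)$ to $(\sigma^1,1)$. The left side of (8) is a convex function of the profile and vanishes at $\sigma^1$. So every profile on the segment is an $\epsilon$-NE of $u^1$.

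Apply the continuous map $\Lambda^T$ to the combined path. By Lemma 5.7, every resulting profile has loss at most $1/4+70\epsilon$ in $u$. The new path starts at $h_\epsilon(u)$. Since $\Lambda$ is the identity at $s=0$, it ends at $\sigma^0$, which is an NE of $u$. ∎

### A.9 Proof of Theorem 5.11

Let $h^\circ=h_{\epsilon/280}$, so that $W(h^\circ)\le1/4+\epsilon/4$. For each game $v$, approximate the path of Lemma 5.10 by a piecewise linear one with the same endpoints. By (1), we obtain a Lipschitz path $p_v:[0,1]\to\Delta A_1\times\Delta A_2$ from $h^\circ(v)$ to an NE of $v$, with loss at most $1/4+\epsilon/2$ in $v$ throughout.

Choose $\ell\in(0,\epsilon/4]$ such that $\|h^\circ(u)-h^\circ(v)\|_1\le\epsilon/4$ whenever $\|u-v\|_{\max}\le\ell$.

**Construction.** Regard $\mathcal U$ as a cube with $2k^2$ coordinates. For $m\in\{0,\dots,M-1\}$, let $\Gamma_m$ be the union of all hyperplanes on which some coordinate belongs to $\ell(\mathbb Z+m/M)$. Put

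$$
b_m(u)=\min\Big\{1,\ \frac{2M}{\ell}\,\mathrm{dist}_{\max}(u,\Gamma_m)\Big\}.
$$

In every open cell of this grid that meets $\mathcal U$, fix a game $v$. For games $u$ in the closure of that cell, define

$$
h^{(m)}(u)=
\begin{cases}
(1-2b_m(u))\,h^\circ(u)+2b_m(u)\,h^\circ(v),& b_m(u)\le1/2,\\
p_v(2b_m(u)-1),& b_m(u)\ge1/2.
\end{cases}
$$

The two formulas agree at $b_m(u)=1/2$. On $\Gamma_m$, every adjacent cell gives the value $h^\circ(u)$. Thus $h^{(m)}$ is continuous, and it is Lipschitz on each of finitely many closed convex pieces of $\mathcal U$. It is therefore Lipschitz on $\mathcal U$. Let $\mathcal H=\{h^{(0)},\dots,h^{(M-1)}\}$.

**Part 1.** In the first case of the definition, $h^{(m)}(u)$ is within $\epsilon/4$ of $h^\circ(u)$, so (1) bounds its loss by $1/4+\epsilon/4+\epsilon/2$. In the second case, (1) bounds its loss by $1/4+\epsilon/2+2\ell$. Both bounds are at most $1/4+\epsilon$.

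**Part 2.** Fix $u$. Each coordinate of $u$ is at distance less than $\ell/(2M)$ from $\ell(\mathbb Z+m/M)$ for at most one $m$. So $b_m(u)=1$ for all but at most $2k^2$ values of $m$. When $b_m(u)=1$, the output is an NE of a game within distance $\ell$ of $u$, and its loss is at most $2\ell\le\epsilon/2$. Since losses never exceed $1$,

$$
\frac1M\sum_m\mathrm{NashApr}(h^{(m)}(u),u)\le\frac\epsilon2+\frac{2k^2}M\le\epsilon .
$$

Taking expectations over $u\sim\mathcal D$ shows that some member has risk at most $\epsilon$.

**Part 3.** By Hoeffding's inequality and a union bound, every empirical risk is within $\epsilon/2$ of the corresponding true risk, except with probability at most $2Me^{-|S|\epsilon^2/2}\le\delta$. When this holds, ERM has risk at most $\min_{h\in\mathcal H}L_{\mathcal D}(h)+\epsilon\le2\epsilon$. ∎
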